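\documentclass[11pt,oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\rd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Quasi-optimality of StPINNs]{Quasi-optimality of StPINNs -- a short proof by one energy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the C\'ea-type theorem of Baranek and Przyby\l owicz for stochastic physics-informed neural networks (StPINNs). One pathwise energy inequality controls the error and its derivative together. The proof needs no estimates of the exact solution, no moments of the L\'evy noise, and no adaptedness of the network.
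\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This note concerns the stochastic differential equation (SDE) with additive noise
\begin{equation}\label{sde}
\left\{\begin{array}{l}
\rd X(t)=a(t,X(t-))\rd t+\sigma\rd L(t),\quad t\in[0,T],\\
X(0)=x_0.
\end{array}\right.
\end{equation}
Here $L$ is a L\'evy process in $\R^m$, $x_0\in\R^d$, $\sigma\in\R^{d\times m}$, and the drift $a$ is Lipschitz in the state. Baranek and Przyby\l owicz \cite{BP} approximate $Y=X-\sigma L$ by a neural network, which they train on the residual of the random ordinary differential equation (RODE) satisfied by $Y$. Their main result \cite[Theorem~1]{BP} bounds the error of the trained network by the best approximation error and the optimization error. We ask:

\medskip
\noindent{\it Can this theorem be obtained from a single differential inequality for the error?}
\medskip

The only earlier proof known to us is the one in \cite{BP}. It shows that the square root of the loss is comparable to the error. For one direction, $Y$ is bounded a priori by Gronwall's lemma and $Y'$ is bounded next, which places $Y$ in a space $\mathcal D^1$ of square integrable processes. The square root of the loss is then shown to be Lipschitz on that space. For the other direction, Gronwall's lemma is applied again, now to the error, and the derivative of the error is estimated in a further step. See Propositions 1, 2(ii)--(iii), 4 and Corollary 2 there. This route assumes $\E\int_0^T\|L(t)\|^2\rd t<+\infty$, which is not a hypothesis of the theorem.

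For deterministic ODEs, pointwise bounds on the error in terms of the residual are classical, see \cite[Section~I.10]{HNW}. The paper \cite{HU} uses such bounds to certify physics-informed neural networks (PINNs), and \cite{HAB} derives upper and lower bounds under one-sided conditions by integrating factors. In \cite{CKL}, the least-squares loss of a nonlinear ODE is minimized over finite element spaces, under smoothness and smallness assumptions. Finally, a C\'ea lemma with an optimization error is proved for quadratic energies in \cite{MZ}, and applied to PINNs for linear PDEs in \cite{ZMM}.

We answer the question by differentiating the energy $V(t)=\|e(t)\|^2+\int_0^t\|e'(s)\|^2\rd s$ of the error $e$. It dominates both parts of the error norm, and completing a square gives $V'\le\|e+e'\|^2$. One integration then replaces the two Gronwall arguments and the two derivative estimates. The a priori theory for $Y$ and the Lipschitz continuity of the loss are not needed, and the moment condition disappears with them. The energy method is of course standard, see \cite[Section~7.1]{Evans} for its use in parabolic equations. The setting, the rewriting of the bridge loss in \eqref{loss_id}, and the closing step \eqref{closing} are taken from \cite{BP}; both steps are proved below.

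\section{Preliminaries}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The L\'evy process $L$ has c\`adl\`ag paths and is defined on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with a filtration satisfying the usual conditions.

As in \cite{BP}, a prime denotes the right derivative on $[0,T)$. We call a function on $[0,T]$ {\it regular} if it is continuous and its right derivative exists on $[0,T)$ and extends to a c\`adl\`ag function on $[0,T]$. For a process $y$ with a.s.\ regular paths, put
\begin{equation}\label{norm}
\|y\|_1=\Bigl(\E\sup_{0\le t\le T}\|y(t)\|^2\Bigr)^{1/2}+\Bigl(\E\int_0^T\|y'(t)\|^2\rd t\Bigr)^{1/2}\in[0,+\infty].
\end{equation}
The space $\mathcal D^1=\mathcal D^1([0,T]\times\Omega;\R^d)$ of \cite{BP} consists of those $y$ for which, in addition, $y$ and $y'$ are adapted and $\|y\|_1<+\infty$.

The hypotheses on the drift are:
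\begin{itemize}
\item[(A1)] $a:[0,T]\times\R^d\to\R^d$ is continuous;
\item[(A2)] $\|a(t,y_1)-a(t,y_2)\|\le L_a\|y_1-y_2\|$ for some $L_a\in[0,+\infty)$ and all $t,y_1,y_2$.
\end{itemize}
Under them, \eqref{sde} has a unique adapted c\`adl\`ag solution $X$, see \cite[Chapter~V, Section~3]{Protter}. Throughout, $\lambda=1+L_a$.

\section{From the RODE to an energy inequality}
Let $Y=X-\sigma L$ and $f(t,y,v)=a(t,y+\sigma v)$. A path of $X$ has at most countably many jumps, so $Y(t)=x_0+\int_0^t a(s,X(s))\rd s$. The integrand is c\`adl\`ag by (A1). Hence, almost surely, $Y$ is regular and solves the RODE
\[
Y'(t)=f(t,Y(t),L(t)),\quad t\in[0,T),\qquad Y(0)=x_0.
\]
For a process $y$ with a.s.\ regular paths, define its error and its residual by
\[
e(t)=y(t)-Y(t),\qquad r(t)=y'(t)-f(t,y(t),L(t)).
\]
Almost surely, $e$ is regular, $r$ is c\`adl\`ag, and (A2) gives for all $t\in[0,T)$
\begin{equation}\label{basic}
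\|e'(t)-r(t)\|=\|f(t,y(t),L(t))-f(t,Y(t),L(t))\|\le L_a\|e(t)\|.
\end{equation}

\begin{proposition}\label{energy}
Let (A1), (A2) hold and let $V(t)=\|e(t)\|^2+\int_0^t\|e'(s)\|^2\rd s$. Then, almost surely,
\[
\sup_{0\le t\le T}V(t)\le 2\exp(2\lambda^2T)\Bigl(\|e(0)\|^2+\int_0^T\|r(t)\|^2\rd t\Bigr).
\]
\end{proposition}
\begin{proof}
Fix a path with the properties above. By \eqref{basic}, on $[0,T)$ we have
\begin{equation}\label{key}
V'=2\langle e,e'\rangle+\|e'\|^2\le\|e+e'\|^2\le\bigl(\|r\|+\lambda\|e\|\bigr)^2\le2\|r\|^2+2\lambda^2V.
\end{equation}
So the continuous function $g(t)=\exp(-2\lambda^2t)V(t)-2\int_0^t\|r(s)\|^2\rd s$ satisfies $g'\le0$. Therefore $g(t)\le g(0)=\|e(0)\|^2$ for all $t\in[0,T]$ (Lemma~\ref{mono} in the Appendix), and the claim follows.
\end{proof}

\section{Quasi-optimality in the stochastic optimization problem}
\subsection{Loss function}
We recall the scheme of \cite{BP}. For $n\in\mathbb N$, take a grid $\Delta_n=\{0=t_0<\dots<t_n=T\}$ and set $\bar L_{\Delta_n}=(L(t_1),\dots,L(t_n))$. A network $\mathcal N:\R^N\times[0,T]\times\R^{m\times n}\to\R^d$, which for us may be any Borel map, defines the processes
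\[
y_{n,\w}(t)=\mathcal N(\w,t,\bar L_{\Delta_n}),\qquad \w\in\R^N.
\]
Let $\partial_t\mathcal N$ be its right derivative in $t$. To have a Borel map defined everywhere, we take the limit of the difference quotients with steps $1/k$, and the value $0$ where there is no limit. The loss is
\[
\mathcal L_n(\w)=\E\|y_{n,\w}(0)-x_0\|^2+T\,\E F_\w\bigl(\tau,\bar L_{\Delta_n},\tilde L_n(\tau)\bigr),
\]
where $\tau$ is uniformly distributed on $(0,T)$ and
\[
F_\w(t,z,v)=\|\partial_t\mathcal N(\w,t,z)-f(t,\mathcal N(\w,t,z),v)\|^2.
\]
The process $\tilde L_n$ is an {\it exact L\'evy bridge} if, for each $t$, the variables $\tilde L_n(t)$ and $L(t)$ have the same conditional law given $\bar L_{\Delta_n}$. The time $\tau$ is drawn independently of the noise and of the bridge, as is implicit in \cite[Fact~2]{BP}. Formally, $L$ and $\tilde L_n$ are $\mathcal B([0,T])\otimes\mathcal G$-measurable for some $\sigma$-field $\mathcal G\subset\mathcal F$ independent of $\tau$.

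\subsection{C\'ea-type estimate}
The following statement contains \cite[Theorem~1]{BP}. The errors and losses in it may be infinite, and we read $\infty-\infty$ as $0$.

\begin{theorem}\label{main}
Assume (A1), (A2). For all $n\in\mathbb N$ and $\w\in\R^N$, let $\tilde L_n$ be an exact L\'evy bridge and let $y_{n,\w}$ have a.s.\ regular paths, as it does when $y_{n,\w}\in\mathcal D^1$. Put
\[
\gamma=2\sqrt2\,(1+L_a\sqrt T)\exp\bigl((1+L_a)^2T\bigr).
\]
Then for every $n\in\mathbb N$ and $\w^*\in\R^N$
\begin{equation}\label{cea}
\|y_{n,\w^*}-Y\|_1\le\gamma\Bigl(\inf_{\w\in\R^N}\|y_{n,\w}-Y\|_1+\bigl(\mathcal L_n(\w^*)-\inf_{\w\in\R^N}\mathcal L_n(\w)\bigr)^{1/2}\Bigr).
\end{equation}
In particular, every minimizer $\w^*$ of $\mathcal L_n$ satisfies
\[
\|y_{n,\w^*}-Y\|_1\le\gamma\inf_{\w\in\R^N}\|y_{n,\w}-Y\|_1.
\]
\end{theorem}
\begin{proof}
Fix $n$ and $\w$, and let $e$, $r$, $V$ correspond to $y=y_{n,\w}$. For each $t$, the pairs $(\bar L_{\Delta_n},\tilde L_n(t))$ and $(\bar L_{\Delta_n},L(t))$ have the same law, so $\E F_\w(t,\bar L_{\Delta_n},\tilde L_n(t))=\E\|r(t)\|^2$ for $t<T$. Integrating out the independent time $\tau$ by Tonelli's theorem gives
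\begin{equation}\label{loss_id}
\mathcal L_n(\w)=\E\|e(0)\|^2+\E\int_0^T\|r(t)\|^2\rd t.
\end{equation}
Each of the two terms of $\|e\|_1$ is at most $(\E\sup_tV(t))^{1/2}$. Thus Proposition~\ref{energy} yields
\begin{equation}\label{lower}
\|e\|_1\le A\,\mathcal L_n(\w)^{1/2},\qquad A=2\sqrt2\exp(\lambda^2T).
\end{equation}
Conversely, $\|r\|\le\|e'\|+L_a\|e\|$ by \eqref{basic}. With $B=1+L_a\sqrt T$, Minkowski's inequality yields
\begin{equation}\label{upper}
\mathcal L_n(\w)^{1/2}\le\bigl(\E\|e(0)\|^2\bigr)^{1/2}+\Bigl(\E\!\int_0^T\!\|e'\|^2\rd t\Bigr)^{1/2}+L_a\Bigl(\E\!\int_0^T\!\|e\|^2\rd t\Bigr)^{1/2}\le B\|e\|_1.
\end{equation}
Now let $I=\inf_\w\mathcal L_n(\w)$ and $\delta=\mathcal L_n(\w^*)-I$. Using \eqref{lower} at $\w^*$ and \eqref{upper} at every $\w$, we get
\begin{equation}\label{closing}
\|y_{n,\w^*}-Y\|_1\le A(I+\delta)^{1/2}\le A\Bigl(B\inf_{\w}\|y_{n,\w}-Y\|_1+\delta^{1/2}\Bigr).
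\end{equation}
This proves \eqref{cea}, because $B\ge1$ and $\gamma=AB$. For a minimizer, $\delta=0$.
\end{proof}

Taking $\sigma=0$ and $L=\tilde L_n=0$ gives the estimate for deterministic PINNs in \cite[Corollary~1]{BP}.

\begin{remark}
Formulas \eqref{loss_id}--\eqref{closing} hold in $[0,+\infty]$, so every L\'evy process is allowed, including the Cauchy process. Adaptedness of $y_{n,\w}$ was not used either. Hence the theorem covers an ordinary feedforward network that reads the whole vector $\bar L_{\Delta_n}$ at every time. Its paths are regular if the activation is $C^1$, or continuous and piecewise polynomial with finitely many pieces.
\end{remark}

\begin{remark}
Weighting the energy improves the growth of $\gamma$ in $L_a$. Take instead $V(t)=\|e(t)\|^2+\lambda^{-2}\int_0^t\|e'(s)\|^2\rd s$. Since $\|e'\|\le\|r\|+L_a\|e\|\le\lambda\max\{\|r\|,\|e\|\}$, inequality \eqref{key} becomes
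\[
V'\le2\|e\|\bigl(\|r\|+L_a\|e\|\bigr)+\|r\|^2+\|e\|^2\le2\|r\|^2+2\lambda V.
\]
Now $\|e\|_1\le(1+\lambda)(\E\sup_tV(t))^{1/2}$, and the same proof gives \eqref{cea} with
\[
\gamma=\sqrt2\,(2+L_a)(1+L_a\sqrt T)\exp\bigl((1+L_a)T\bigr).
\]
The factor $\exp(L_aT)$ cannot be avoided in the generality of Theorem~\ref{main}. Indeed, let $d=N=1$, $\sigma=0$, $x_0=0$, $a(t,x)=L_ax$ and $\mathcal N(\w,t,z)=\w\exp(L_at)$. Then $Y=0$, $\mathcal L_n(\w)=\w^2$, and both infima in \eqref{cea} vanish. The choice $\w^*=1$ forces $\gamma\ge\exp(L_aT)$.
\end{remark}

\section{Appendix}
Since our derivatives are one-sided, we include the proof of a standard fact from calculus.

\begin{lemma}\label{mono}
If $g:[0,T]\to\R$ is continuous and has a right derivative $g'\le0$ on $[0,T)$, then $g(t)\le g(0)$ for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, the function $s\mapsto g(s)-\varepsilon s$ has a negative right derivative at every $s<t$. Its minimum over $[0,t]$ is therefore attained at $t$, so $g(t)-\varepsilon t\le g(0)$. Let $\varepsilon\to0$.
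\end{proof}

\section{Conclusion and future work}
The quasi-optimality theorem for StPINNs follows from the pathwise inequality \eqref{key}, for arbitrary L\'evy noise and with a constant that depends only on $L_a$ and $T$. As in \cite{BP}, the result concerns the expected loss. To obtain rates of convergence one still has to estimate the two terms on the right of \eqref{cea}, which we have not attempted here.

\end{document}
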